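# On the Capacity of Noisy Frequency-based Channels at Arbitrary Coverage Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a frequency-based channel, a message is stored as a pool of $K$ items of $n$ types and is read through $N$ noisy samples. Known achievability results for noisy reads take $N=\Theta(K)$ or ignore that the counts are integers. We prove converse and achievability bounds for every noise kernel and all $K,N$. When $\log K=O(n)$, they differ by $\log\log(K/n+3)+O(1)$ nats per type. The usual log-determinant is replaced by a minimum over integer sublattices.

We then consider DNA molecules of length $L$ and a fixed, known memoryless channel of rank $d$, with $K\approx d^Le^{\gamma L}$, $N\approx d^Le^{\rho L}$ and $\gamma,\rho>0$. For the standard bases together with any finite set of composite letters, under symmetric substitutions and erasures, the number of stored nats divided by $Ld^L$ tends to
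$$\min\{(\rho/2+\Delta_0)^+,\ D\gamma+H\}.$$
Here $\Delta_0$ is an explicit noise penalty, $D$ is the degree of the field generated by the mixing ratios, and $H$ is an explicit arithmetic height. One transcendental mixing ratio makes the second term infinite. For every memoryless channel with $D<\infty$, the limit is $D\gamma+H$ once $\rho$ is large enough.

## I. Introduction

### A. Background and Motivation

When DNA molecules are too short to carry distinct indices, a pool stores information in their multiplicities. Shomorony and Heckel conjectured how much can be stored in this way [3, Sec. 7.3]. For noiseless reads, the conjecture was proved for a range of lengths in [2] and in full in [4].

Gerzon, Shomorony and Weinberger [1] introduced a noise kernel $W$. With $g=K/n$ items and $r=N/n$ reads per type, they state the achievable rate
$$\tfrac12\log r+\tfrac1{2n}\log\det(WW^\top)-O(1)\tag{1}$$
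for well-conditioned kernels and $r=\Theta(g)$. Their converse does not depend on $W$. Later works give concatenated codes [5], and efficient codes for substitution noise with unlimited input resolution [6].

These results leave open how noise interacts with the integer counts. The question arises because $K$ counts the strands before amplification, so $N$ can be much larger than $K$. It is sharpest when $W$ lacks full row rank, where (1) equals $-\infty$. Composite DNA [7] is such a case: a letter is a prescribed mixture of the four bases, so the channel has rank four however many letters there are. We ask how much a pool can store at a given coverage depth $N/K$, and at what depth further reads stop helping.

### B. Contribution

Theorems 1 and 2 give nearly matching bounds with no condition on the kernel or the depth. The resulting rate can be smaller, by a constant factor, than both (1) and the bound obtained by counting pools.

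Our main result is Theorem 3, on memoryless sequencing channels. For every such channel, it determines the rate at which deeper sequencing saturates. This rate is an arithmetic invariant of the linear relations among the rows of the channel. For a class that includes standard and composite alphabets under symmetric substitutions and erasures, the theorem gives the first-order rate for all $\gamma,\rho>0$.

Several known phenomena are related. The rank governs noisy permutation channels over fixed alphabets [8], [9]. The degrees of freedom of interference channels are discontinuous at rational gains [10]. The dimension of Bernoulli convolutions distinguishes algebraic from transcendental parameters [11], [12], and is connected to the Mahler measure [13]. In fixed dimension, the size of a $K$-fold sumset is asymptotically a volume [14]. We need such an estimate at finite resolution, in a dimension that is a power of $K$. Our proofs do not use these results, and we credit the tools that they do use as they appear.

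## II. System Model

Logarithms are natural, $0\in\mathbb N$, $[k]=\{1,\dots,k\}$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. Vectors are rows. A symmetric matrix $T$ is identified with the form $T(z)=zTz^\top$.

A *pool* is a vector $x\in\mathbb N^n$ with $\sum_ix_i=K=ng$. The kernel $W$ maps $[n]$ to a finite or countable alphabet, and is known to the encoder and the decoder. The output is the histogram of $N=nr$ independent draws from
$$p_x=xW/K.$$
The histogram is a sufficient statistic, so we may give the decoder the draws themselves, with law $P_x=p_x^{\otimes N}$. Let $M^*$ be the largest number of messages that can be encoded as pools and decoded with maximal error probability at most $\epsilon\in(0,1)$.

## III. Capacity Bounds

**Definition 1.** For a pool $b$ with support $I$, define two forms on $\mathbb R^I$:
$$S_b(z)=\sum_{i\in I}\frac{z_i^2}{b_i^2},\qquad J_b(z)=\frac NK\sum_{j:(bW)_j>0}\frac{(zW)_j^2}{(bW)_j}.$$
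Let
$$\Phi(b)=\sum_{i\in I}\log b_i+\min_Z\frac12\log\det\big(Z(S_b+J_b)Z^\top\big),\qquad \Phi=\max_b\Phi(b).$$
The minimum is over integer matrices $Z$ with $|I|$ columns and linearly independent rows. The empty matrix is allowed and has determinant $1$.

By Cauchy–Schwarz, $J_b(z)\le\frac NK\sum_i z_i^2/b_i<\infty$. Each $Z$ acts as a cut: the pool is revealed modulo the rows of $Z$, and what remains is treated as a continuous signal. The empty matrix gives a counting bound, and the identity gives a log-determinant.

For a positive definite form $T$ on $\mathbb R^k$, $k\le n$, put
$$\eta(T)=-\min_Z\tfrac12\log\det(ZTZ^\top),\qquad \nu(T)=\big|\{z\in\mathbb Z^k:T(z)\le n\}\big|.$$
The function $\eta$ decreases with $T$, and $|\eta(tT)-\eta(T)|\le\frac n2|\log t|$. The Cauchy–Binet formula gives $\eta(S_b)=\sum_{i\in I}\log b_i$. Hence
$$\Phi(b)=\eta(S_b)-\eta(S_b+J_b).$$

In this section and Appendix A, $C$ and the implied constants are absolute. The following lemma is derived in Appendix A from [15] and [16].

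**Lemma 1.** $\eta(T)\le\log\nu(T)\le\eta(T)+Cn$.

**Theorem 1 (Converse).** For all $W,K,N$ and $\epsilon$,
$$\log M^*\le\Phi+n\log\log(g+3)+Cn+2\log\frac1{1-\epsilon}.$$

*Proof.* Classify pools by the number of binary digits of each coordinate, where $0$ has no digits. By Jensen's inequality these numbers sum to at most $n(1+\log_2(1+g))$. So there are at most $(C\log(g+3))^n$ classes.

Fix a class and a pool $b$ in it. Every $x$ in the class has the support of $b$, and satisfies $x\ge b/2$ and $S_b(x-b)\le n$. Take a maximal subset $\mathcal D$ of the class whose distinct members satisfy $J_b(x-x')>4n$. The sets
$$x+\{z\in\mathbb Z^I:(S_b+J_b)(z)\le n\},\qquad x\in\mathcal D,$$
are disjoint and lie in $b+\{z:S_b(z)\le4n\}$. Lemma 1 gives
$$|\mathcal D|\le\frac{\nu(S_b/4)}{\nu(S_b+J_b)}\le e^{\Phi(b)+O(n)}.$$

Assign each message whose pool $x$ lies in the class to some $x'\in\mathcal D$ with $J_b(x-x')\le4n$. Since $x'\ge b/2$, we have $N\chi^2(p_x\|p_{x'})\le8n$. Therefore $1+\chi^2(P_x\|P_{x'})\le e^{8n}$. By Cauchy–Schwarz, the decoding set $B$ of the message satisfies
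$$(1-\epsilon)^2\le P_x(B)^2\le e^{8n}P_{x'}(B).$$
Decoding sets are disjoint, so each $x'$ receives at most $e^{8n}/(1-\epsilon)^2$ messages. Summing over $\mathcal D$ and over the classes proves the claim. ∎

**Theorem 2 (Achievability).** For all $W,K,N$ and $\epsilon\ge e^{-n}$,
$$\log M^*\ge\Phi-Cn-\log(K+1).$$

The proof is in Appendix A. For $n=4^L$, $K=e^{O(L)}$ and fixed $\epsilon$, the two theorems give $\log M^*=\Phi+O(4^L\log L)$. This holds for any channel acting on molecules, including channels with insertions and deletions.

**Example 1.** Group the types into pairs, and confuse each type with its partner with probability $(1-1/g)/2$. Let $g\to\infty$ through integers, with $\log g\le n$ and $r=g^3$. This kernel is well-conditioned in the sense of [1]. The counting bound and the expression (1) both equal $\log g+O(1)$. The actual rate is
$$\tfrac1n\log M^*=\tfrac34\log g+O(\log\log g).$$
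So the intermediate cuts cannot be omitted. The examples are worked out in Appendix C.

## IV. Application to DNA Storage

Let $W=w^{\otimes L}$, where the single-letter channel $w$ has a finite input alphabet $\mathcal A$, $m$ outputs, and rank $d\ge2$. We fix $w$ and $\epsilon$, and let $L\to\infty$ with
$$K=d^Le^{\gamma L+o(L)},\qquad N=d^Le^{\rho L+o(L)},\qquad \gamma,\rho>0.\tag{2}$$
In the notation $L=\beta\log K$, this means $\gamma=1/\beta-\log d$, and every $\beta\in(0,1/\log d)$ is allowed. The normalized rate is
$$R_L=\frac{\log M^*}{Ld^L}.$$

Order the letters so that the first $d$ rows of $w$ are independent, and call this submatrix $v$. Then $w=cv$ for a unique $|\mathcal A|\times d$ matrix $c$, whose first $d$ rows form the identity. For a complex $|\mathcal A|\times d$ matrix $u$, let
$$V(u)=\max_\mu\det\big(d\,u^*\operatorname{diag}(\mu)\,u\big)^{1/2},$$
where $\mu$ ranges over probability vectors on $\mathcal A$.

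**Definition 2 (Degree and height).** Let $F\subset\mathbb R$ be the field generated by the entries of $c$, and let $D=[F:\mathbb Q]$. If $D<\infty$, let $\mathfrak d$ be the fractional ideal generated by the $d\times d$ minors of $c$, and set
$$H=\frac1d\Big(\sum_{\sigma:F\to\mathbb C}\log V(\sigma c)-\log\operatorname{Nm}\mathfrak d\Big),\qquad \Gamma=D\gamma+H.$$
The sum is over the $D$ embeddings of $F$, and $\operatorname{Nm}$ is the ideal norm. If $D=\infty$, set $\Gamma=\infty$.

Since $c$ contains the identity, $H\ge0$. We also define the noise penalty
$$\Delta=\frac1d\log V(c)+\frac1{2d}\max_\phi\log\det(v\phi\phi^\top v^\top).\tag{3}$$
The maximum is over real $m\times m$ matrices whose rows satisfy $\sum_yw_{ay}\|\phi_y\|_2^2\le1$ for every letter $a$. When $w$ has full row rank, the choice $\phi=I$ gives the penalty of [1].

**Definition 3 (Balanced composite channel).** The channel $w$ is *balanced composite* if $c$ is nonnegative and
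$$v=v_0\,[\,(1-p_e)I_d\mid p_e\mathbf 1^\top\,],\qquad 0\le p_e<1,$$
where $v_0$ is invertible and doubly stochastic, and is either the identity or entrywise positive. We then put
$$\Delta_0=\frac1d\log|\det v_0|+\frac{d-1}{2d}\log(1-p_e).$$

In this case the rows of $c$ are mixing ratios of $d$ pure bases. The matrix $v_0$ describes substitutions, and $p_e$ is the erasure probability.

**Theorem 3.** Assume (2).

(a) For every $w$ of rank $d\ge2$,
$$(\rho/2+\Delta)\wedge\Gamma\ \le\ \liminf R_L\ \le\ \limsup R_L\ \le\ \Gamma.$$
In particular, $R_L\to\Gamma$ whenever $\rho/2+\Delta\ge\Gamma$. The upper bound holds for any number of reads.

(b) If $w$ is balanced composite, then
$$\lim_{L\to\infty}R_L=(\rho/2+\Delta_0)^+\wedge\Gamma.$$

Theorem 3 needs its own proof. When $d<|\mathcal A|$, the error terms of Section III are exponentially larger than $Ld^L$.

**Example 2 (Standard bases).** Take four letters, symmetric substitutions of probability $p<3/4$, and erasures of probability $p_e<1$. Then $D=1$ and $H=0$, so
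$$\lim R_L=\Big(\frac\rho2+\frac34\log\Big(1-\frac{4p}3\Big)+\frac38\log(1-p_e)\Big)^+\wedge\gamma.$$
The substitution penalty of [1] is therefore tight. Its erasure penalty, about $-p_e$ for small $p_e$, improves to $\frac38\log(1-p_e)$.

The rate saturates at $\gamma$. The term $\frac12\log(eg)$ in [1, Thm. 1] would give $\gamma/2$, so that converse needs a restriction on $r$, such as the assumption $r\le eg$ made in [2].

**Example 3 (Composite letters).** Keep the noise of Example 2 and add mixtures to the four bases. Only $\Gamma$ changes. Suppose that one letter $(\alpha,1-\alpha,0,0)$ is added, with $\alpha\in(0,1)$ algebraic. Then
$$\Gamma=\gamma\deg\alpha+\frac14\log\Big(k_\alpha\prod_\sigma\operatorname{diam}(\sigma\alpha)\Big).\tag{4}$$
Here $k_\alpha$ is the leading coefficient of the primitive integer minimal polynomial of $\alpha$, and $\operatorname{diam}(z)$ is the diameter of the smallest disc containing $0$, $1$ and $z$.

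| Added letters | Saturation rate $\Gamma$ |
|---|---|
| None | $\gamma$ |
| All mixtures with denominator $k$ | $\gamma+\frac34\log k$ |
| One letter, $\alpha=j/k$ in lowest terms | $\gamma+\frac14\log k$ |
| One letter, $\alpha=(\sqrt5-1)/2$ | $2\gamma+\frac12\log\frac{1+\sqrt5}2$ |
| One letter, $\alpha$ transcendental | $\infty$ |

For fixed $\gamma$ and $\rho$, only finitely many $\alpha$ have $\Gamma<\rho/2+\Delta_0$, and the limiting rate is discontinuous at each of them. For every other $\alpha$, the single added letter removes the first-order cost of integer counts.

## V. Proof Outline of Theorem 3

For a word $a\in\mathcal A^L$, let $c_a=c_{a_1}\otimes\dots\otimes c_{a_L}\in\mathbb R^s$, where $s=d^L$. A pool affects the output only through
$$\lambda(x)=\sum_ax_ac_a,\qquad\text{since}\qquad p_x=\lambda(x)v^{\otimes L}/K.$$
We must count these sums at the resolution provided by $N$ reads.

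### A. Counting the Sums

If $D<\infty$, a sum and its conjugates form a point of a lattice of dimension $Ds$. In suitable coordinates, each conjugate has range about $K/s\approx e^{\gamma L}$ per coordinate. The lattice is triangular, and almost all of its diagonal blocks have covolume $e^{-HL+o(L)}$. This gives the upper bound $D\gamma+H$.

### B. Realizing the Sums

For achievability, the lattice points must be reached with only $K$ words. Expanding a composite word into pure words can require exponentially large coefficients. We instead expand one letter at a time and round after every step, at a total cost of $O(Ls)$ words.

In the algebraic case, a prefix of constant length simulates multiplication by algebraic integers. In the transcendental case, one very short integer combination supplies arbitrarily fine scales. Both constructions use negative multiplicities, which a sumset inequality then removes.

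Finally, Theorem 1 and a singular value estimate give the converse in part (b). Appendix B contains the full proof.

## VI. Conclusion

At large coverage depth, the capacity of a noisy frequency-based channel depends on how the kernel acts on the integer lattice. For memoryless sequencing, the saturation rate is determined by a degree and a height.

For channels outside Definition 3, we have not determined the limit when $\rho/2+\Delta<\Gamma$. When $\rho/2+\Delta_0\le0$, part (b) shows only that $\log M^*=o(Ld^L)$. Our codes are not efficient, and they require exact knowledge of the channel, including the mixing ratios.

## Appendix A. Full Proof of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

Give $\mathbb R^k$ the norm $\sqrt T$. The rows of $Z$ generate a lattice of covolume $\det(ZTZ^\top)^{1/2}$. In its span, a ball of radius $\sqrt n/2$ contains a unit cube. By averaging, some translate of this ball contains at least $\det(ZTZ^\top)^{-1/2}$ lattice points. Subtracting one of these points from all of them proves the lower bound.

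A lattice is *stable* if it has covolume $1$ and all its sublattices have covolume at least $1$. We use two published facts.

1. Every lattice has a canonical filtration $0=\Lambda_0\subset\dots\subset\Lambda_h$ by primitive sublattices. The projection of $\Lambda_i$ orthogonal to $\Lambda_{i-1}$ is $t_i$ times a stable lattice of some rank $k_i$, with $t_1<\dots<t_h$. This is due to Stuhler and Grayson; see [15, Sec. 2].
2. A stable lattice of rank $k$ has covering radius at most $C\sqrt k$. This is deduced in [15, Sec. 6] from the slicing conjecture, which is proved in [16].

Apply the first fact to $\mathbb Z^k$, and multiply the $i$th orthogonal block by $1\wedge t_i^{-1}$. This is a contraction, so it cannot decrease the number of points of norm at most $\sqrt n$.

The new lattice has covolume $\prod_i(t_i\wedge1)^{k_i}$. This is the covolume of one of the $\Lambda_i$, so it is at least $e^{-\eta(T)}$. Rounding one block at a time shows that the new covering radius is at most $C\sqrt n$. The Voronoi cells of the counted points thus lie in a ball of radius $(1+C)\sqrt n$. A ball of radius $R$ has volume at most $e^{\pi R^2}$ in any dimension, which gives the upper bound. ∎

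### B. Proof of Theorem 2

Fix a pool $b$. There are at least $\prod_{i\in I}(b_i/2)$ vectors $z\in\mathbb N^I$ with $z\le b/2$. At least a fraction $1/(K+1)$ of them have the same coordinate sum $k$. Add to these a fixed $u\in\mathbb N^I$ with $u\le b$ and $\sum_iu_i=K-k$. We obtain pools $x\le2b$, any two of which satisfy $S_b(x-x')\le n$.

Among these pools, take a maximal code whose distinct members satisfy $J_b(x-x')>64n$. Each codeword excludes at most $\nu((S_b+J_b)/65)$ pools. By Lemma 1, the code has at least $e^{\Phi(b)-O(n)}/(K+1)$ members.

Since $p_x,p_{x'}\le2p_b$,
$$\sum_j\Big(\sqrt{p_x(j)}-\sqrt{p_{x'}(j)}\Big)^2\ge\frac{J_b(x-x')}{8N}.$$
The Bhattacharyya bound on the pairwise error probability is therefore at most $e^{-J_b(x-x')/16}$.

By a volume comparison for the seminorm $\sqrt{J_b}$, at most $(2j+3)^n$ codewords lie within distance $8(j+1)\sqrt n$ of a given one. Maximum-likelihood decoding thus fails with probability at most
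$$\sum_{j\ge1}(2j+3)^ne^{-4j^2n}\le e^{-n}.\qquad∎$$

## Appendix B. Full Proof of Theorem 3

Constants in this appendix may depend on $w$ and on other fixed parameters, but not on $L$.

### A. Preliminaries

The *length* of a linear combination is the sum of the absolute values of its coefficients. We use three sets:

- $\Lambda_L$ is the group generated by the vectors $c_a$, $a\in\mathcal A^L$.
- $\Lambda_L(T)$ is the set of their integer combinations of length at most $T$.
- $\mathcal S(K)$ is the set of sums of at most $K$ of them, with repetitions allowed.

Given $t_1,\dots,t_d>0$ and $i\in[d]^L$, write $t_i=\prod_lt_{i_l}$. By Chebyshev's inequality, all but $o(s)$ indices satisfy
$$\Big|\log t_i-\frac Ld\log(t_1\cdots t_d)\Big|\le L^{2/3}.\tag{5}$$

For an embedding $\sigma$, let $\mu_\sigma$ attain $V(\sigma c)$, with the same choice for complex conjugate embeddings. Put $G_\sigma=d(\sigma c)^*\operatorname{diag}(\mu_\sigma)(\sigma c)$ and
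$$\langle\xi,\zeta\rangle_\sigma=\xi\,(G_\sigma^{\otimes L})^{-1}\zeta^*.$$
The resulting norms are multiplicative on tensor products. We omit the subscript for the identity embedding, which is real.

The derivative of $\log\det G_\sigma$ toward a point mass at a letter $a$ is $d\|\sigma c_a\|_\sigma^2-d$, and it cannot be positive. This is the Kiefer–Wolfowitz condition [17]. Hence, for all words $a$,
$$\|\sigma c_a\|_\sigma\le1.\tag{6}$$
For any $\xi$, put $z_a=s\,\mu_\sigma^{\otimes L}(a)\langle\xi,\sigma c_a\rangle_\sigma$. The definition of $G_\sigma$ and Cauchy–Schwarz give
$$\xi=\sum_az_a\,\sigma c_a,\qquad\sum_a|z_a|\le\sqrt s\,\|\xi\|_\sigma.\tag{7}$$

**Lemma 2 (Rounding).** Consider a finite family of vectors in a real space of dimension $k$. Any real combination of length $T$ is the sum of an integer combination of length at most $T$ and a real combination of length at most $k$.

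*Proof.* If the vectors in use are dependent, move the coefficients along a dependence, in a direction that does not increase the length, until one of them vanishes. Repeat until at most $k$ vectors remain. Then round each coefficient toward zero. ∎

**Lemma 3 (Rank).** $\operatorname{rank}(\Lambda_\ell)/d^\ell\to D$ as $\ell\to\infty$, including when $D=\infty$.

*Proof.* The rank is at most $Dd^\ell$. Take $k$ distinct embeddings of $F$ in $\mathbb C$. Here $k=D$ if $D$ is finite. Otherwise $F$ has infinitely many embeddings, and $k$ is arbitrary.

Let $\Pi_\sigma$ be the orthogonal projection onto the column space of $\sigma c$. Because the top block of $\sigma c$ is the identity, this space determines $\sigma$. Thus $0\le\operatorname{tr}(\Pi_\sigma\Pi_{\sigma'})<d$ for $\sigma\ne\sigma'$.

An integer relation among the rows of $c^{\otimes\ell}$ is preserved by every $\sigma$, so it annihilates $T=\sum_\sigma\Pi_\sigma^{\otimes\ell}$. Therefore
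$$\operatorname{rank}\Lambda_\ell\ge\operatorname{rank}T\ge\frac{(\operatorname{tr}T)^2}{\operatorname{tr}T^2}=\frac{k^2d^{2\ell}}{kd^\ell+o(d^\ell)}.\qquad∎$$

### B. Coordinates in the Algebraic Case

In Subsections B–D we assume $D<\infty$. Let $\mathcal O$ be the ring of integers of $F$, with $\mathbb Z$-basis $\omega_1,\dots,\omega_D$. This is also an $\mathbb R$-basis of
$$F_{\mathbb R}=\{(\zeta_\sigma)_\sigma:\zeta_{\bar\sigma}=\overline{\zeta_\sigma}\}.$$

Let $\mathcal M_L=\sum_a\mathcal Oc_a\subset F^s$. The Hermite normal form over $\mathcal O$ [18, Ch. 1] gives
$$\mathcal M_1=\bigoplus_{i=1}^d\mathfrak a_if_i,\qquad f_i\in e_i+\operatorname{span}_F(e_1,\dots,e_{i-1}),$$
with fractional ideals $\mathfrak a_i$. Since $e_i\in\mathcal M_1$, we have $\mathfrak a_i\supseteq\mathcal O$. Taking determinants gives $\prod_i\mathfrak a_i=\mathfrak d$.

Apply Gram–Schmidt to $\sigma f_1,\dots,\sigma f_d$ in the inner product $\langle\cdot,\cdot\rangle_\sigma$, and call the resulting lengths $t_{\sigma,i}$. Then $t_{\sigma,i}\le\|e_i\|_\sigma\le1$ and $\prod_it_{\sigma,i}=1/V(\sigma c)$.

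Now take tensor powers and order $[d]^L$ lexicographically. Each $\lambda\in\mathcal M_L$ is uniquely $\sum_i\lambda_if_i$, where $f_i=\bigotimes_lf_{i_l}$ and $\lambda_i$ ranges over $\mathfrak a_i=\prod_l\mathfrak a_{i_l}$. In the tensor power of the orthonormal basis, the $i$th coordinate of $\sigma\lambda$ is
$$t_{\sigma,i}\,\sigma\lambda_i+\big(\text{a function of the }\lambda_j\text{ with }j>i\big).\tag{8}$$

Put $\tau_i=\operatorname{Nm}(\mathfrak a_i)\prod_\sigma t_{\sigma,i}$. Every index satisfies $e^{-O(L)}\le\tau_i\le1$. By (5), all but $o(s)$ indices satisfy
$$|\log\tau_i+HL|\le L^{2/3}.$$
We call these indices *typical*.

**Lemma 4 (Boxes).** Let $\mathfrak a$ be a nonzero fractional ideal, $\zeta\in F_{\mathbb R}$, and $B_\sigma=B_{\bar\sigma}>0$. Put $\Theta=\prod_\sigma B_\sigma/\operatorname{Nm}\mathfrak a$. The number of $\alpha\in\mathfrak a$ with $|\sigma\alpha-\zeta_\sigma|\le B_\sigma$ for all $\sigma$ is at most $1+2^D\Theta$. It is at least $1$ if $\Theta$ exceeds a constant depending only on $F$.

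*Proof.* The difference of two distinct such elements has field norm at least $\operatorname{Nm}\mathfrak a$ in absolute value. At the identity embedding they are therefore at least $\operatorname{Nm}\mathfrak a/\prod_{\sigma\ne\mathrm{id}}(2B_\sigma)$ apart, in an interval of length $2B_{\mathrm{id}}$. This proves the upper bound.

Let $C'=\max_\sigma\sum_k|\sigma\omega_k|$. For large $\Theta$, Minkowski's convex body theorem gives a nonzero $\alpha_0\in\mathfrak a$ with $|\sigma\alpha_0|\le B_\sigma/C'$ for all $\sigma$. Round the coordinates of $\zeta/\alpha_0$ in the basis $(\omega_k)$, and multiply the result by $\alpha_0$. ∎

### C. The Upper Bound in Part (a)

At most $1/(1-\epsilon)$ messages can share an output law. It therefore suffices to prove that $\log|\mathcal S(K)|\le(\Gamma+o(1))Ls$.

We use Maurey's sampling argument [19]. Each $\lambda\in\mathcal S(K)$ is $K$ times the mean of a random vector taking values in $\{0\}\cup\{c_a\}$. Let $\hat\lambda$ be $K$ times the average of $k=\lceil s/\sqrt L\rceil$ independent copies. By (6), some realization satisfies
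$$\sum_\sigma\|\sigma(\lambda-\hat\lambda)\|_\sigma^2\le\frac{DK^2}k=:sU^2,\qquad U=e^{\gamma L+o(L)}.$$
There are at most $(|\mathcal A|^L+1)^k=e^{o(Ls)}$ possible vectors $\hat\lambda$.

Let $m_i$ be the least positive integer such that the $i$th orthonormal coordinate of $\sigma(\lambda-\hat\lambda)$ has modulus at most $m_iU$ for all $\sigma$. By Cauchy–Schwarz, $\sum_im_i\le2s$. So there are at most $4^s$ possible sequences $(m_i)$, and each has $\prod_im_i\le2^s$.

Fix $\hat\lambda$ and $(m_i)$, and choose the $\lambda_i$ in decreasing order of $i$. By (8) and Lemma 4, the number of choices for $\lambda_i$ is at most
$$1+(2m_iU)^D/\tau_i.$$
This is at most $m_i^De^{\Gamma L+o(L)}$ for typical $i$, and at most $m_i^De^{O(L)}$ for the other $o(s)$ indices. Multiplying these bounds proves the claim. ∎

### D. Short Representations

**Lemma 5.** Every $\lambda\in\mathcal M_L$ is an integer combination of the vectors $\omega_kc_a$ of length at most
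$$C\big(\sqrt s\max_\sigma\|\sigma\lambda\|_\sigma+Ls\big).$$

*Proof.* We work in $F_{\mathbb R}^s$, which has real dimension $Ds$. Apply (7) to every $\sigma\lambda$. For each word, the resulting coefficients form an element of $F_{\mathbb R}$, which we expand in the basis $(\omega_k)$. This writes $\lambda$ as a real combination of the generators $\omega_kc_a$, of length
$$T_L\le C\sqrt s\max_\sigma\|\sigma\lambda\|_\sigma.$$

The *level* of a generator is the number of letters of $a$ outside $[d]$. Let $\mathcal M^j$ be the group generated by the generators of level at most $j$. It is free of rank $Ds$.

Fix an integer $h\ge2$ such that $hc$ has entries in $\mathcal O$. Expanding one letter writes $h$ times a generator of level $j\ge1$ as an integer combination of generators of level $j-1$, of length at most $C$. The group $\mathcal M^j/\mathcal M^{j-1}$ is thus annihilated by $h$ and has order at most $h^{Ds}$.

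A generator that enlarges a subgroup at least doubles its order. So at most $Ds\log_2h$ of our generators suffice to generate this quotient. Each coset therefore contains an integer combination of length at most $Cs$.

Suppose that the current remainder lies in $\mathcal M^j$ and is a real combination, of length $T_j$, of generators of level at most $j$. We take three steps.

1. By Lemma 2, subtract an integer combination of length at most $T_j$. This leaves a real combination of length at most $Ds$.
2. Subtract a coset representative of length at most $Cs$. The remainder now lies in $\mathcal M^{j-1}$.
3. Expand one letter in each generator of level $j$. The remainder becomes a real combination of lower-level generators, of length $T_{j-1}\le Cs$.

The last constant depends neither on $j$ nor on $T_j$. At level $0$, the generators form both an $\mathbb R$-basis of $F_{\mathbb R}^s$ and a $\mathbb Z$-basis of $\mathcal M^0$, so the final coefficients are integers. The total length is at most $T_L+CLs$. ∎

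### E. Approximation by Integer Combinations

We again allow $D=\infty$.

**Proposition 1.** Fix $0<\gamma_1<\gamma_2$, $\delta>0$ and $\kappa>0$. If $D<\infty$, assume that $\kappa<D\gamma_1+H$. For all large $L$ there is a subspace $E\subset\mathbb R^s$ with $\dim E\le\delta s$ and the following property. Every $\xi\in\mathbb R^s$ with $\|\xi\|\le\sqrt s\,e^{\gamma_1L}$ lies within distance $\sqrt s\,e^{(\gamma_1-\kappa)L}$ of
$$\Lambda_L(se^{\gamma_2L})+E.$$

*Proof for $D<\infty$.* We first allow coefficients in $\mathcal O$. Choose $\kappa<\kappa'<D\gamma_1+H$, put $U=e^{\gamma_1L}$, and suppose that $\|\xi\|=O(\sqrt sU)$. Using (8), choose the $\lambda_i$ in decreasing order so that:

- the $i$th coordinate of $\sigma\lambda$ has modulus at most $U$ for each $\sigma\ne\mathrm{id}$;
- the $i$th coordinate of $\lambda-\xi$ has modulus at most $Ue^{-\kappa'L}$ if $i$ is typical, and at most $U$ otherwise.

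Lemma 4 permits these choices. For typical $i$ we have $\Theta=U^De^{-\kappa'L}/\tau_i\to\infty$, and for the other indices $\Theta\ge U^D\to\infty$.

Let $E_0$ be the span of the atypical orthonormal basis vectors at the identity embedding. Then $\xi-\lambda$ is within $\sqrt sUe^{-\kappa'L}$ of $E_0$. Moreover, $\|\sigma\lambda\|_\sigma=O(\sqrt sU)$ for every $\sigma$. Lemma 5 gives
$$\lambda=\sum_k\omega_k\lambda^{(k)},\qquad\lambda^{(k)}\in\Lambda_L(CsU).\tag{9}$$

We now remove the factors $\omega_k$. By Lemma 3, fix $\ell$ so that $Y=\mathbb Q\Lambda_\ell$ has $\mathbb Q$-codimension at most $\delta d^\ell/2$ in $F^{d^\ell}$. The set
$$\bigcap_k\omega_k^{-1}Y=\{u:Fu\subset Y\}$$
is an $F$-subspace. Its $\mathbb Q$-codimension is at most $D\delta d^\ell/2$, so its $F$-codimension is at most $\delta d^\ell/2$.

Choose a basis $u_1,\dots,u_t$ of this subspace, scaled so that every $\omega_ku_j$ lies in $\Lambda_\ell$. Complete it to a basis $u_1,\dots,u_{d^\ell}$ of $\mathbb R^{d^\ell}$. Write $\xi=\sum_ju_j\otimes\xi_j$, so that $\|\xi_j\|\le C\|\xi\|$.

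For $j\le t$, apply the first construction to $\xi_j$ at word length $L-\ell$, and call the result $\lambda_j$. By (9),
$$u_j\otimes\lambda_j=\sum_k(\omega_ku_j)\otimes\lambda_j^{(k)}\in\Lambda_L(CsU).$$
Approximate $\xi$ by the sum of these vectors, and take
$$E=\mathbb R^{d^\ell}\otimes E_0+\operatorname{span}(u_j:j>t)\otimes\mathbb R^{d^{L-\ell}}.$$
Its dimension is at most $\delta s/2+o(s)$. The constants are absorbed because $\kappa'>\kappa$ and $\gamma_2>\gamma_1$.

*Proof for $D=\infty$.* Choose $\tau>0$ with $4\tau<\gamma_2-\gamma_1$, and an integer $T$ with $T\tau/2>\kappa+\log d$. Write $s_0=d^\ell$. We claim that for large $\ell$ there is a vector $u$ with
$$u\in\Lambda_\ell(e^{2\tau\ell s_0}),\qquad 0<\|u\|\le e^{-T\tau\ell s_0}.\tag{10}$$

By Lemma 3, some $(T+3)s_0$ of the vectors $c_a$, $a\in\mathcal A^\ell$, are independent over $\mathbb Z$. Let $B=\lceil e^{\tau\ell s_0}\rceil$, and form their combinations with coefficients in $\{0,\dots,B\}$. These are $(B+1)^{(T+3)s_0}$ distinct points of $\mathbb R^{s_0}$, each of norm at most $B'=(T+3)s_0B$. By a volume comparison, two of them are at distance at most $2B'/B^{T+3}$. Their difference satisfies (10) once $\ell$ is large. Fix such $\ell$ and $u$.

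Complete $u$ to a basis $\mathcal B$ of $\mathbb R^{s_0}$ using vectors $c_a$. Write $L=k\ell+\ell'$ with $0\le\ell'<\ell$. A *generator* is a tensor product of $k$ factors from $\{u\}\cup\{c_a:a\in\mathcal A^\ell\}$, followed by one factor $c_a$ with $a\in\mathcal A^{\ell'}$. Its *level* is the number of its first $k$ factors outside $\mathcal B$. Its *weight* is the number of factors $u$.

Let $E$ be spanned by the generators of level $0$ whose weight lies outside $[k/(2s_0),\,2k/s_0]$. The law of large numbers gives $\dim E=o(s)$.

Expanding one factor in the basis $\mathcal B$ lowers the level by one, multiplies the length by at most $C$, and never lowers the weight. In particular, every generator of weight above $2k/s_0$ lies in $E$.

By (7), $\xi$ is a real combination of generators of length at most $se^{\gamma_1L}$. Apply Lemma 2, expand one factor in each top-level generator of the remainder, and repeat down to level $0$. This writes $\xi$ as the sum of:

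- an integer combination of length at most $se^{\gamma_1L}+CLs$;
- a real combination of level-$0$ generators of length at most $s$.

Discard from both parts all generators lying in $E$. By (10), each generator left in the first part belongs to $\Lambda_L(e^{4\tau L})$. So that part lies in $\Lambda_L(se^{\gamma_2L})$ for large $L$. By (6) and (10), what is left of the second part has norm at most $se^{-T\tau(L-\ell)/2}$. By the choice of $T$, this is at most $\sqrt s\,e^{(\gamma_1-\kappa)L}$ for large $L$. ∎

### F. The Lower Bound in Part (a)

We may assume that $\rho/2+\Delta>0$. Fix $0<\kappa<(\rho/2+\Delta)\wedge\Gamma$ and a small $\delta>0$. Choose $\gamma_1<\gamma_2<\gamma$ so close to $\gamma$ that Proposition 1 applies and
$$\gamma_1-\kappa+\Delta>\gamma-\rho/2.\tag{11}$$
Put $\varepsilon=\sqrt s\,e^{(\gamma_1-\kappa)L}$.

*Step 1: Decoding.* Let $\phi$ attain (3). Map each read $y$ to $\phi_{y_1}\otimes\dots\otimes\phi_{y_L}$ and average over the reads. The average has mean $\lambda(x)(v\phi)^{\otimes L}/K$ and total variance at most $1/N$.

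Write $|\xi|=\|\xi(v\phi)^{\otimes L}\|_2$. Nearest-mean decoding has error probability at most $1/L$, provided that distinct codewords satisfy
$$|\lambda(x)-\lambda(x')|\ge2K\sqrt{L/N}=\sqrt s\,e^{(\gamma-\rho/2)L+o(L)}.\tag{12}$$

For $L=1$, take a basis that is orthogonal for both $\|\cdot\|$ and $|\cdot|$. The ratios of the second norm to the first on this basis have product $e^{d\Delta}$. Apply (5) to the tensor basis, and add its $o(s)$ exceptional vectors to $E$. Then, for every $\xi$,
$$|\xi|\ge e^{\Delta L-o(L)}\operatorname{dist}(\xi,E),$$
where the distance is measured in $\|\cdot\|$. By (11), separation $\varepsilon$ in the quotient $\mathbb R^s/E$ implies (12). This quotient has dimension $s'\ge(1-2\delta)s$.

*Step 2: Removing the signs.* Work in the quotient. Let $\mathbb B$ be the ball of radius $\varepsilon$, and normalize volume so that $\operatorname{vol}\mathbb B=1$. Put
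$$K_0=\lceil se^{\gamma_2L}\rceil,\qquad X_j=\mathcal S(2^jK_0)+\mathbb B.$$
Since $\Lambda_L(K_0)\subset\mathcal S(K_0)-\mathcal S(K_0)$, Proposition 1 gives
$$\operatorname{vol}(X_j-X_j)\ge e^{\kappa Ls'}.$$

The number of indices with $2^jK_0\le K$ grows linearly in $L$. For all of them, $1\le\operatorname{vol}X_j\le e^{O(Ls)}$. So one of them has $\operatorname{vol}X_{j+1}\le e^{O(s)}\operatorname{vol}X_j$. Because $2\mathbb B$ is covered by $5^{s'}$ translates of $\mathbb B$, the set $X=X_j$ satisfies
$$\operatorname{vol}(X+X)\le e^{O(s)}\operatorname{vol}X.$$

Ruzsa's triangle inequality [20, Ch. 2] states that
$$\operatorname{vol}(X-X)\operatorname{vol}X\le\operatorname{vol}(X+X)^2.$$
It holds for volumes because $1_{X+X}*1_{-(X+X)}\ge\operatorname{vol}X$ on $X-X$. We conclude that $\operatorname{vol}X\ge e^{\kappa Ls'-O(s)}$.

A maximal $\varepsilon$-separated subset of $\mathcal S(2^jK_0)$ has at least $2^{-s'}\operatorname{vol}X$ points. Represent each point as a sum of at most $K$ words. Keep the points with the most common number of words, which loses a factor of at most $K+1$. Pad them all with copies of one fixed word, which preserves their differences.

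The resulting pools satisfy (12), so $\liminf R_L\ge(1-2\delta)\kappa$. Since $\delta$ and $\kappa$ were arbitrary, part (a) follows. ∎

### G. Proof of Part (b)

The rows of $c$ are probability vectors, so the matrix in the definition of $V(c)$ has trace at most $d$. Thus $V(c)=1$, attained by the uniform distribution on $[d]$. In (3), take
$$\phi_y=\Big(\frac1{\sqrt d},\ \frac{e_y-\mathbf 1/d}{\sqrt{1-p_e}}\Big)\quad(y\in[d]),\qquad\phi_{\rm erasure}=\Big(\frac1{\sqrt d},\,0\Big).$$
The constraints hold with equality, and $\det(v\phi\phi^\top v^\top)=(\det v_0)^2(1-p_e)^{d-1}$. Hence $\Delta\ge\Delta_0$. By part (a), it remains to prove that $\limsup R_L\le(\rho/2+\Delta_0)^+$.

*Step 1: Reduction to singular values.* Each pool gives a probability vector $\lambda(x)/K$ on $[d]^L$. Rounding it to denominator $sN^2$ changes the law of the reads by at most $1/N$ in total variation. Apply Theorem 1 to the kernel $v^{\otimes L}$, with $s$ types, $g=N^2$ and $Z$ the identity. This gives
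$$\log M^*\le\sup_P\tfrac12\log\det(I+NYY^\top)+o(Ls),\tag{13}$$
where $P$ ranges over probability vectors and
$$Y=[P]\,v^{\otimes L}\,[Pv^{\otimes L}]^{-1/2}.$$
Here $[P]$ denotes the diagonal matrix of $P$, and negative powers of zero entries are set to zero. All estimates below are uniform in $P$.

Let $Q=Pv_0^{\otimes L}$, and let $W_e$ be the $L$-fold erasure channel. Then $Y=Y_1Y_2$, where
$$Y_1=[P]\,v_0^{\otimes L}\,[Q]^{-1/2},\qquad Y_2=[Q]^{1/2}\,W_e\,[QW_e]^{-1/2}.$$
The squared entries of $Y$ sum to at most $1$, and so do those of $Y_1$.

*Step 2: Substitutions.* We claim that all but $o(s)$ singular values of $Y_1$ are at most $s^{-1/2}|\det v_0|^{L/d}e^{o(L)}$. If $v_0=I$, this follows from the last observation and Markov's inequality.

Suppose that $v_0$ is positive. Changing one letter of $y$ changes $\log Q(y)$ by $O(1)$. By the Efron–Stein inequality, $\log Q(y)$ has variance $O(L)$ for uniform $y$. So there is a number $t$ such that $Q(y)=te^{o(L)}$ for all but $o(s)$ words $y$. Since $Q$ sums to $1$, we have $t\le e^{o(L)}/s$.

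Let $a$ be uniform on $[d]^L$, and let $y$ be its output through $v_0^{\otimes L}$. Then $y$ is uniform and $\mathbb E[P(a)/Q(y)]=1$. By Markov's inequality, $P(a)\le te^{o(L)}$ for all but $o(s)$ words $a$.

Setting the exceptional rows and columns of $Y_1$ to zero is a perturbation of rank $o(s)$. The singular values of the resulting matrix are at most $\sqrt t\,e^{o(L)}$ times those of $v_0^{\otimes L}$. The claim now follows from (5).

*Step 3: Erasures.* Let $T\subset[L]$ be the random set of unerased positions. Direct computation gives $Y_2Y_2^\top=\mathbb E\,\Pi_T$, where $\Pi_T$ is the orthogonal projection onto
$$\{\sqrt Q\,f:\ f\text{ depends only on the coordinates in }T\}.$$

Identify $[d]$ with $\mathbb Z_d$. The *degree* of a character $\chi$ of $\mathbb Z_d^L$ is the number of coordinates on which it depends. Put $k=(1-1/d)L-L^{2/3}$. Let $\Pi$ project onto the span of the vectors $\sqrt Q\chi$ with $\deg\chi\le k$. Its rank is $o(s)$.

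The trace of $\Pi_T\Pi$ is at least the dimension of the intersection of the two ranges. Hence $\operatorname{tr}\Pi_T(I-\Pi)$ is at most the number of characters of degree above $k$ that depend only on coordinates in $T$. Taking expectations gives
$$\operatorname{tr}\big(Y_2Y_2^\top(I-\Pi)\big)\le s(1-p_e)^k.$$
By Markov's inequality and interlacing, all but $o(s)$ eigenvalues of $Y_2Y_2^\top$ are at most $L(1-p_e)^k$.

*Step 4: Combining the estimates.* The $(i+j-1)$th singular value of $Y_1Y_2$ is at most the $i$th of $Y_1$ times the $j$th of $Y_2$. So all but $o(s)$ singular values of $Y$ are at most $s^{-1/2}e^{\Delta_0L+o(L)}$, and the others are at most $1$. Substituting into (13) gives
$$\log M^*\le\big((\rho/2+\Delta_0)^++o(1)\big)Ls.\qquad∎$$

## Appendix C. Detailed Analysis of Examples

### A. Example 1

Each pair contributes a factor $1/g$ to $\det W$. So (1) equals $\frac32\log g-\frac12\log g+O(1)$.

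For the converse, fix $b$. Let $Z$ have one row $e_1-e_2$ for each pair contained in the support of $b$. Such a row has $J_b\le8/(b_1+b_2)$, so the pair contributes at most
$$\frac12\log\Big(b_1^2+b_2^2+\frac{8b_1^2b_2^2}{b_1+b_2}\Big)\le\frac32\log(1+b_1+b_2)+O(1).$$
The last bound also holds for the other pairs. Jensen's inequality gives $\Phi\le\frac34n\log g+O(n)$.

For achievability, take $b_i=g$ for all $i$. On each pair,
$$J_b(z)=\frac g2(z_1+z_2)^2+\frac1{2g}(z_1-z_2)^2.$$
This dominates a constant multiple of $(z_1+z_2)^2+z_1^2/g$, and $(z_1+z_2,z_1)$ are integer coordinates on $\mathbb Z^2$. Thus $\eta(S_b+J_b)\le\frac n4\log g+O(n)$, and $\Phi\ge\frac34n\log g-O(n)$.

### B. Examples 2 and 3

For symmetric substitutions, $\det v_0=(1-4p/3)^3$. The mixtures with denominator $k$ generate a lattice that contains $\mathbb Z^4$ with index $k^3$. Hence $\operatorname{Nm}\mathfrak d=k^{-3}$ and $H=\frac34\log k$.

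For one added letter, $\mathfrak d=(1,\alpha)$, which has norm $1/k_\alpha$ by Gauss's lemma. Write $z=\sigma\alpha$ and number the added letter $5$. The Cauchy–Binet formula gives
$$V(\sigma c)^2=\max_\mu\ 4^4\mu_3\mu_4\big(\mu_1\mu_2+\mu_1\mu_5|1-z|^2+\mu_2\mu_5|z|^2\big).$$
The maximum has $\mu_3=\mu_4=1/4$, and equals four times the largest variance of a distribution on $\{1,0,z\}$. That variance is the squared radius of the smallest enclosing disc. So $V(\sigma c)=\operatorname{diam}(z)$, which proves (4).

Finally, $\operatorname{diam}(z)\ge\max\{1,|z|\}$, so $e^{4H}$ is at least the Mahler measure of $\alpha$. For fixed $\gamma>0$, a bound on $\Gamma$ therefore bounds both the degree and the Mahler measure. Only finitely many algebraic numbers satisfy both bounds.
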